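# DAG-Representable Relations That Remain Representable Under Every Marginalization

Claude

*Autonomous unpublished manuscript*

#### Abstract

The DAG-representable relations whose marginals are all DAG-representable are characterized. Among DAG-representable relations they are singled out by one axiom on four variables and a conditioning set, and their DAGs are those without a pattern called a bridge. A parallel characterization is obtained for the DAGs whose marginals all have an annotated graph with at most one range per edge. In both cases a polynomial algorithm settles the question for all $2^n$ marginals of a given DAG. When the answer is negative, it finds a smallest set of variables whose hiding destroys representability. If $k$ ranges per edge are allowed, for any fixed $k\ge 2$, the corresponding question is coNP-complete.

## 1 Introduction

This paper is concerned with the independency relation of a Directed Acyclic Graph (DAG) and with the whole family of its marginals. A marginal of such a relation need not be DAG-representable, as was seen by Verma and Pearl [15, 1991]. Studený [13, 2005] and Li [6, 2008] deduced from this that DAG-representable relations have no characterization by Horn or disjunctive axioms. Larger models have been designed to hold the marginals, among them the ancestral graphs of Richardson and Spirtes [10, 2002] and the generalized annotated graphs of Paz [7, 2006]. An ordinary Annotated Graph (AG) attaches a set of vertices, a range, to an edge. Paz attaches a whole graph instead, because one range per edge does not always suffice.

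We ask for which DAGs the larger models are never needed. *When is every marginal of a DAG representable by a DAG, or at least by an ordinary AG? If some marginal is not, how few variables must be hidden to produce one?* These questions arise whenever a model is fixed before it is known which of its variables will be recorded.

The closest earlier results concern one given marginal. Tests for its DAG-representability were given by Paz [7, 2006, Section 4.3] and by Sadeghi [11, 2011, Theorem 3]. See also Evans [2, 2022, Proposition 4.1] and, for bidirected graphs, Pearl and Wermuth [9, 1994]. Work on collapsibility, e.g. Heng, Sun and Guo [3, 2026], asks when a marginal is represented by the induced subgraph. We know of no earlier criterion that covers all marginals. The known tests would have to be run $2^n$ times, and we shall see a DAG for which exactly one of those runs fails.

Our main result answers both questions by a forbidden pattern and a cubic-time algorithm, and gives an equivalent axiom for each of the two models. We then show that tractability ends at one range per edge, and we extend the characterization for DAGs to conditioning. Familiarity with the DAG model, as presented by Pearl [8, 1988], is assumed.

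## 2 Preliminaries

### 2.1 Definitions and notations

$D=(V,E)$ denotes a DAG with $n$ vertices and $m$ arcs. Unions are often written by juxtaposition, so that $Zab=Z\cup\{a,b\}$. The set of parents of $w$ is $pa(w)$, and its *family* is $fa(w)=pa(w)\cup\{w\}$. The set $An(W)$ consists of $W$ and all its ancestors. A set $A$ is *ancestral* if $An(A)=A$, and a *sink* of $A$ is a vertex of $A$ with no child in $A$.

The vertices of a path are distinct. A path or cycle is *induced* if it has no chord. An *$H$-path* is a path whose interior vertices, if any, all belong to $H$.

A *relation* is a set of triplets $t=(X;Y|Z)$ of disjoint sets, and $v(t)=XYZ$. Its *marginal* over $S$ consists of its triplets with $v(t)\subseteq S$, and the variables outside $S$ are then *hidden*. A *separator* of $u,v$ in a relation is a set $Z$ such that $(u;v|Z)$ belongs to the relation. "Maximal" and "minimal" refer to inclusion.

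### 2.2 DAG-model

The *moral graph* $M(W)$ has vertex set $An(W)$. Two vertices are adjacent in it if both belong to $fa(w)$ for some $w\in An(W)$. By Lauritzen et al. [4, 1990], a triplet $t=(X;Y|Z)$ is in the relation $R(D)$ if and only if $Z$ is a cutset between $X$ and $Y$ in $M(v(t))$. The marginal of $R(D)$ over $S$ is denoted by $R_S(D)$.

Two facts will be used throughout:

- $M(WW')=M(W)\cup M(W')$.
- The neighbors in $M(W)$ of a sink of $An(W)$ are its parents, and they are pairwise adjacent.

The next two lemmas are standard; compare [15, 1991] and Tian, Paz and Pearl [14, 1998].

**Lemma 1** *Let $S=V\setminus H$, let $u,v\in S$ be distinct and let $W\subseteq S$. Some separator of $u,v$ in $R_S(D)$ contains $W\setminus uv$ if and only if $M(uvW)$ has no $H$-path from $u$ to $v$. In that case $(S\cap An(uvW))\setminus uv$ is such a separator.*

*Proof:* An $H$-path in $M(uvW)$ is present in $M(uvZ)$ whenever $W\subseteq uvZ$, and it avoids every $Z\subseteq S\setminus uv$. Conversely, for $Z=(S\cap An(uvW))\setminus uv$ we have $M(uvZ)=M(uvW)$, and a path from $u$ to $v$ which avoids $Z$ in this graph is an $H$-path. □

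**Lemma 2** *Suppose that $u,v$ have a separator in $R(D)$ and that a third vertex $w$ belongs to none of their separators. Then $w$ is a proper descendant of both $u$ and $v$.*

*Proof:* By Lemma 1 with $H=\emptyset$, the pair $uv$ is an edge of $M(uvw)$ and not of $M(uv)$. Hence $u$ and $v$ have a common child in $An(w)$. □

### 2.3 Annotated Graph – model

An AG over $S$ consists of an undirected graph $G$ on $S$ and a set of *elements* $(uv,r)$. The *domain* $uv$ is an edge of $G$ and the *range* $r$ is a subset of $S$.

A triplet $t=(X;Y|Z)$ is tested by Algorithm L2 of [7, 2006]. For every element with $r\cap v(t)=\emptyset$, the edge $uv$ and the vertices of $r$ are deleted. The triplet is represented if $Z$ is a cutset between $X$ and $Y$ in the remaining *test graph*.

For $k\ge1$, a *$k$-AG* is an AG in which at most $k$ elements share a domain. The ordinary AGs, including those derived from DAGs, are 1-AGs. For $k=1$ the "if" part of the next lemma is essentially Claim 1 of [7, 2006], restated in terms of separators. We give a direct proof.

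**Lemma 3** *$R_S(D)$ is representable by a $k$-AG if and only if every pair of vertices has at most $k$ maximal separators in $R_S(D)$.*

*Proof:* Suppose that a $k$-AG is given. If $uv$ is not an edge of $G$, then $S\setminus uv$ is the only maximal separator of $u,v$. If it is an edge, then for every separator $Z$ there is an element $(uv,r)$ with $r\cap uvZ=\emptyset$. The set $S\setminus (r\cup uv)$ is then a separator containing $Z$. So there are at most $k$ maximal separators.

For the converse, join $u$ to $v$ in $G$ unless $S\setminus uv$ is a separator. For every edge $uv$ and every maximal separator $Z'$ of $u,v$, create the element $(uv,S\setminus uvZ')$. Fix $t=(X;Y|Z)$, put $W=v(t)$ and $H=V\setminus S$, and let $\Gamma$ be the test graph. Lemma 1 has two consequences.

(a) Vertices $u,v$ of $\Gamma$ are adjacent if and only if no separator of $u,v$ contains $W\setminus uv$, that is, if and only if $M(uvW)$ has an $H$-path between them.

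(b) All of $S\cap An(W)$ is in $\Gamma$. Indeed, a maximal separator $Z'$ satisfies $uvZ'=S\cap An(uvZ')$, so a range which misses $W$ also misses $An(W)$.

Hence a path from $X$ to $Y$ avoiding $Z$ in $M(W)$ becomes such a path in $\Gamma$ when its hidden vertices are skipped.

In the other direction, take a shortest path from $X$ to $Y$ avoiding $Z$ in $\Gamma$. Assume that it has vertices outside $An(W)$, and let $w$ be the last of them in a topological order. Its two neighbors $u,v$ on the path are nonadjacent in $\Gamma$, so some maximal separator $Z'$ of $u,v$ contains $W\setminus uv$.

The vertex $w$ is a sink of $An(uvwW)$. The $H$-paths from $u$ to $w$ and from $w$ to $v$ given by (a) can therefore be joined in $M(uvwW)$ so as to bypass $w$. By Lemma 1, $w\notin Z'$. But then $w$ belongs to the range $S\setminus uvZ'$, which misses $W$, and $w$ would have been deleted.

So the path lies in $An(W)$. By (a) it expands into a walk from $X$ to $Y$ avoiding $Z$ in $M(W)$. □

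## 3 Deciding Whether All the Marginals of a DAG Are Representable

### 3.1 Bridges

**Definition 1** Let $U$ be an ancestral set, and let $b,c$ be two vertices outside $U$ whose parents all belong to $U$. A sequence $a,p_1,\dots,p_\ell,d$ of distinct vertices of $U$, with $\ell\ge1$, is a *bridge* over $(U,b,c)$ if the following hold.

1. $a,p_1\in pa(b)$ and $p_\ell,d\in pa(c)$, and $p_1,\dots,p_\ell$ is a path in $M(U)$.
2. No $p_i$ is adjacent to $a$ in $M(Uc)$, and no $p_i$ is adjacent to $d$ in $M(Ub)$.

The set $P=\{p_1,\dots,p_\ell\}$ is the *span* of the bridge. The bridge is *open* if $a,d$ are nonadjacent in $M(U)$. It is *tight* if $Ubc=An(bc)$.

Notice that condition 2 forces $a\notin pa(c)$ and $d\notin pa(b)$.

#### 3.1.1 An example

The smallest bridge is the sequence $a,p,d$ in the classical DAG $a\to b\leftarrow p\to c\leftarrow d$. A span may also use moral edges. Let $D_1$ have the arcs

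$$p\to e\leftarrow q,\qquad a\leftarrow e\to d,\qquad a\to b\leftarrow p,\qquad q\to c\leftarrow d .$$

For $U=\{p,q,e,a,d\}$ the graph $M(U)$ is the triangle $pqe$ together with the edges $ea$ and $ed$. The sequence $a,p,q,d$ is a tight open bridge.

#### 3.1.2 Two properties of bridges

**Lemma 4** *The span of any bridge contains the span of a tight bridge. If the first bridge is open, the second can be chosen open.*

*Proof:* Consider the bridges whose span lies inside the given span, taking only open ones if the given bridge is open. Choose one with $\ell$ smallest and, subject to this, with $|U|$ smallest. Then $p_1,\dots,p_\ell$ is induced in $M(U)$, and $p_1$ is the only parent of $b$ on it.

Assume that the bridge is not tight, and let $w$ be the last vertex of $U\setminus An(bc)$ in a topological order. Then $w$ is a sink of $Ubc$. The set $U'=U\setminus w$ is ancestral and contains the parents of $b$ and $c$, in particular $a,p_1,p_\ell,d$. A sink cannot be interior to an induced path, so $P\subseteq U'$.

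By the choice of $U$, some edge $p_ip_{i+1}$ is missing from $M(U')$. Take the least such $i$. Both $p_i$ and $p_{i+1}$ are parents of $w$, so the sequence $a,p_1,\dots,p_i,p_{i+1}$ satisfies condition 1 over $(U',b,w)$.

It also satisfies condition 2 and is open. Indeed, $a$ has no neighbor in $P$ in $M(U'w)=M(U)$. The vertex $p_{i+1}$ has no neighbor among $p_1,\dots,p_i$ in $M(U')$, and it acquires none in $M(U'b)$ because it is not a parent of $b$. Since $i<\ell$, this contradicts the choice of $\ell$. □

**Lemma 5** *Let a tight bridge with span $P$ be given, and put $Z=U\setminus Pad$.*

*(i) $R_{V\setminus P}(D)$ is not DAG-representable.*

*(ii) If the bridge is open, then $(a;d|Zb)$ and $(a;d|Zc)$ are in $R(D)$, while $(a;d|Zbc)$ is not.*

*Proof:* In $M(ac)\subseteq M(Uc)$ the vertex $a$ is adjacent neither to $c$ nor to a vertex of $P$. On the other hand, $M(abc)=M(Ubc)$ contains the $P$-path $a,p_1,\dots,p_\ell,c$. By Lemma 1, the pair $a,c$ has a separator in $R_{V\setminus P}(D)$, but none containing $b$. Symmetrically, $b,d$ has a separator, but none containing $c$. By Lemma 2, in a DAG representing this relation each of $b,c$ would be a proper descendant of the other. This proves (i).

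A path from $a$ to $d$ which avoids $Zb$ in $M(adZb)\subseteq M(Ub)$ is a $P$-path. If the bridge is open there is no such path, since in $M(Ub)$ the vertex $d$ is adjacent neither to $a$ nor to a vertex of $P$. So $(a;d|Zb)$ holds, and by symmetry so does $(a;d|Zc)$. The bridge itself is a path avoiding $Zbc$ in $M(adZbc)=M(Ubc)$. □

### 3.2 Deriving bridges from the relation

In the two axioms below, $a,b,c,d$ are distinct variables and $Z$ is a set containing none of them.

$$(a;c|Zd)\ \text{ and }\ (b;d|Za)\ \Longrightarrow\ (a;c|Zbd)\ \text{ or }\ (b;d|Zac)\tag{A1}$$

$$(a;d|Zb)\ \text{ and }\ (a;d|Zc)\ \Longrightarrow\ (a;d|Zbc)\tag{A2}$$

The *hidden ancestors* of an instance of either axiom are the vertices of $An(T)\setminus T$, where $T=abcdZ$.

**Definition 2** Let $u,v$ be two vertices outside a set $H$. A *detour* is an $H$-path from $u$ to $v$ with nonempty interior. An ancestral set $A$ containing $u$ and $v$ is *blocking* for $(u,v,H)$ if $M(A)$ has no detour.

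**Lemma 6** *If $A_1$ and $A_2$ are blocking for $(u,v,H)$ and $A_1\cup A_2$ is not, then $D$ has a bridge with span inside $H$. If in addition $u,v$ are nonadjacent in $M(A_1\cup A_2)$, the bridge can be chosen open.*

*Proof:* Let $B$ be a minimal nonblocking ancestral set with $A_1\cap A_2\subseteq B\subseteq A_1\cup A_2$. It is contained in neither $A_1$ nor $A_2$. In a topological order, let $b$ be the last vertex of $B\setminus A_2$ and $c$ the last vertex of $B\setminus A_1$. These are distinct sinks of $B$. Put $U=B\setminus bc$. By minimality, $Ub$ and $Uc$ are blocking.

Let $\pi$ be a shortest detour in $M(B)=M(Ub)\cup M(Uc)$. Its only possible chord is $uv$. It has an edge $e_b$ outside $M(Uc)$, whose ends lie in $fa(b)$. It has a different edge $e_c$ outside $M(Ub)$, whose ends lie in $fa(c)$.

The set $fa(b)$ contains no third vertex of $\pi$. Otherwise three vertices of $\pi$ would be pairwise adjacent, so that $\pi$ would consist of these three and lie in $M(Ub)$. In particular $b$ is not on $\pi$, since its two neighbors on $\pi$ would also be in $fa(b)$. The same holds for $c$. Thus all vertices of $\pi$ are in $U$, and all its edges except $e_b,e_c$ are in $M(U)$.

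Let $a,p_1,\dots,p_\ell,d$ be the subpath of $\pi$ which begins with $e_b$ and ends with $e_c$. It satisfies condition 1, and the $p_i$ are in $H$. No chord of $\pi$ is incident with a $p_i$, so condition 2 follows from $e_b\notin M(Uc)$ and $e_c\notin M(Ub)$. If $uv$ is not an edge, then $\pi$ is induced and the bridge is open. □

**Lemma 7** *If an instance of (A1) fails in $R(D)$, then $D$ has a bridge whose span consists of hidden ancestors of that instance.*

*Proof:* Let $H$ be the set of hidden ancestors, and put

$$M_0=M(adZ),\qquad M_1=M(abdZ),\qquad M_2=M(acdZ).$$

There is an $H$-path from $a$ to $c$ in $M_1\cup M_2$, but none in $M_2$. Hence $b\notin An(acdZ)$, and $b$ is a sink of $An(abdZ)$. Symmetrically, $c\notin An(abdZ)$, and $c$ is a sink of $An(acdZ)$.

Call a vertex *tied to $b$* if it equals $b$ or is joined to $b$ by an $H$-path in $M_1$. Define *tied to $c$* in the same way with $M_2$. Thus $d$ is not tied to $b$, and $a$ is not tied to $c$. Let $H_1$ and $H_2$ be the sets of vertices of $H$ tied to $b$ and to $c$ respectively. We first prove:

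($*$) Both ends of an edge of $M_1$ outside $M_0$ are tied to $b$. Both ends of an edge of $M_2$ outside $M_0$ are tied to $c$.

An edge of the first kind lies in $fa(w)$ for some $w\in An(b)\setminus An(adZ)$. A directed path from $w$ to $b$ stays in that set, which is contained in $Hb$. So $w$ and its parents are tied to $b$. The second statement is symmetric.

We now apply Lemma 6 to $(a,d,H_1\cup H_2)$ and the sets $An(abdZ)$ and $An(acdZ)$.

*The two sets are blocking.* Suppose that $M_1$ has a detour. None of its interior vertices is in $H_1$, since $d$ is not tied to $b$. By ($*$) the detour lies in $M_0$. Its interior is in $H_2$, so $a$ is tied to $c$, a contradiction. The argument for $M_2$ is symmetric.

*Their union is not blocking.* Follow an $H$-path from $a$ to $c$ in $M_1\cup M_2$, and consider its last edge outside $M_2$. The later end of this edge is not $c$, because $c$ is not a vertex of $M_1$. That end is therefore in $H$. It is tied to $b$ by ($*$), and to $c$ by the rest of the path. So $H_1\cap H_2\ne\emptyset$.

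Consider next the first edge of the same path outside $M_0$. If it were in $M_2$, then ($*$) would make $a$ tied to $c$. So it is in $M_1$, and ($*$) makes $a$ tied to $b$.

The neighbors of $b$ in $M_1$ are pairwise adjacent and $H_1\neq\emptyset$. It follows that $H_1$ is connected in $M_1$ and contains a neighbor of $a$. Symmetrically, $H_2$ is connected in $M_2$ and contains a neighbor of $d$. As $H_1$ meets $H_2$, there is a detour in $M_1\cup M_2$. □

### 3.3 Hiding a single vertex

The DAG constructed in the next proof is the one produced by Shachter's removal of a vertex through arc reversals [12, 1986]. The lemma supplies an order of the reversals in which no triplet is lost.

**Lemma 8** *For every $h\in V$ at least one of the following holds.*

*(i) Some instance of (A1) fails in $R(D)$ and has $h$ as its only hidden ancestor.*

*(ii) $R_{V\setminus h}(D)=R(D')$ for a DAG $D'$ on $V\setminus h$ which retains every ancestor relation of $D$ among those vertices.*

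*Proof:* Let $C$ be the set of children of $h$. For $b\in C$ let $N(b)$ be the set of neighbors of $h$ in $M(b)$ which are not in $C$. Then $pa(h)\subseteq N(b)\subseteq An(b)$, and $N(b')\subseteq N(b)$ whenever $b'\in C$ is an ancestor of $b$. If an ancestral set $A$ meets $C$, then the neighbors of $h$ in $M(A)$ form the set

$$(C\cap A)\ \cup\bigcup_{b\in C\cap A}N(b).\tag{1}$$

*Case 1: some $N(b)$ and $N(c)$ are incomparable.* Choose such $b,c$ with $|An(b)|+|An(c)|$ smallest. Take $a\in N(b)\setminus N(c)$ and $d\in N(c)\setminus N(b)$. Neither of $b,c$ is an ancestor of the other, so $U=An(bc)\setminus bc$ is ancestral. It contains $h,a,d$. Put $Z=U\setminus\{h,a,d\}$.

If $b'\in C$ is a proper ancestor of $b$, then $d\notin N(b')$, and therefore $a\notin N(b')$ by the choice of $b,c$. By (1), $a$ is not adjacent to $h$ in $M(Uc)$. Hence $a$ is not a parent of $c$, and it is not adjacent to $c$ in that graph either. Since $h$ is the only vertex of $Uc$ outside $acdZ$, the triplet $(a;c|Zd)$ holds.

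The path $a,h,c$ in $M(Ubc)$ shows that $(a;c|Zbd)$ fails. Symmetrically, $(b;d|Za)$ holds and $(b;d|Zac)$ fails. This gives (i).

*Case 2: the sets $N(b)$ form a chain.* List $C$ as $c_1,\dots,c_q$ with $N(c_1)\subseteq\dots\subseteq N(c_q)$, breaking ties by a topological order. If $c_j$ is a proper ancestor of $c_i$, then $j<i$. Construct $D'$ by deleting $h$ and giving $c_i$ the parents

$$N(c_i)\cup\{c_1,\dots,c_{i-1}\}.$$

All other vertices keep their parents.

Every arc of $D'$ either joins two members of $C$ in increasing order, or leads from a vertex to one of its proper descendants in $D$. A directed cycle would thus have to meet $C$, and the indices would increase all along it. So $D'$ is acyclic. It contains all arcs of $D$ not incident with $h$, and all arcs from $pa(h)$ to $C$. It therefore retains the ancestor relations.

Let $t=(X;Y|Z)$ be a triplet over $V\setminus h$, and let $A=An(v(t))$ in $D$. If $A$ misses $C$, then $h\notin A$ and the two DAGs test $t$ in the same moral graph.

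Otherwise let $i$ be the largest index with $c_i\in A$. Since $N(c_i)\subseteq A$, the ancestral set generated by $v(t)$ in $D'$ is $(A\setminus h)\cup\{c_1,\dots,c_i\}$. Put $Q=N(c_i)\cup(C\cap A)$, and let $M^\circ$ be the graph on $A\setminus h$ formed by the families of the vertices of $A\setminus Ch$. Then:

- The moral graph for $t$ in $D$ consists of $M^\circ$, some edges inside $Q$, and the vertex $h$, whose set of neighbors is $Q$ by (1).
- The moral graph for $t$ in $D'$ consists of $M^\circ$ and a complete graph on $N(c_i)\cup\{c_1,\dots,c_i\}$. This set meets $A$ exactly in $Q$.

In either graph, $Z$ is a cutset between $X$ and $Y$ if and only if it is one in the union of $M^\circ$ with the complete graph on $Q$. This gives (ii). □

### 3.4 A test for all marginals

We allow a set $L\subseteq V$ to be specified, consisting of the variables that may become hidden. The choice $L=V$ covers all marginals.

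#### 3.4.1 Algorithm B

Input: a DAG $D$ and a set $L\subseteq V$.

1. For every pair of arcs $a\to b$ and $d\to c$ such that $a\ne d$, $b\notin An(c)$ and $c\notin An(b)$, do:

   1.1 Set $U=An(bc)\setminus bc$.

   1.2 Remove from $L\cap U$ the vertices $a$ and $d$, the neighbors of $a$ in $M(Uc)$, and the neighbors of $d$ in $M(Ub)$.

   1.3 In the subgraph of $M(U)$ induced by the remaining vertices, find a shortest path from $pa(b)$ to $pa(c)$, if one exists. A single vertex counts as a path.

2. Output the vertex set of a shortest path among those found. If none was found, output "none".

Algorithm B′ is the same, except that it skips the pairs of arcs for which $a,d$ are adjacent in $M(U)$.

#### 3.4.2 An example (continued)

In $D_1$, the only two vertices which have two parents each and are not ancestors of one another are $b$ and $c$. Of the four choices of arcs into them, only $a\to b$, $d\to c$ yields a path, namely $p,q$. By Theorem 1 below, every marginal which keeps $p$ or $q$ is DAG-representable. Hiding exactly $p$ and $q$ gives a relation with neither a DAG nor a 1-AG.

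If $e$ is hidden as well, no pair has a separator and a complete DAG represents the marginal. Thus hiding more variables can restore representability.

Let $D_2$ be the DAG

$$a\to b\leftarrow p_1\leftarrow p_2\leftarrow\dots\leftarrow p_\ell\to c\leftarrow d .$$

The only span of a tight bridge is $\{p_1,\dots,p_\ell\}$, and the marginals over proper subsets of $abcd$ are easily seen to be DAG-representable. So exactly one of the $2^n$ marginals of $D_2$ is not DAG-representable, and $n-4$ variables must be hidden to reach it.

Finally, add the arc $a\to d$ to $D_2$ with $\ell=1$. The resulting DAG has a bridge but no open bridge. All its marginals have a 1-AG, but not all have a DAG.

#### 3.4.3 Correctness – Main Theorems

**Theorem 1** *For a DAG $D$ and a set $L\subseteq V$ the following are equivalent.*

*(i) $R_{V\setminus H}(D)$ is DAG-representable for every $H\subseteq L$.*

*(ii) No bridge of $D$ has its span inside $L$.*

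*(iii) $R(D)$ satisfies every instance of (A1) whose hidden ancestors lie in $L$.*

*In particular, all the marginals of a DAG-representable relation are DAG-representable if and only if the relation satisfies (A1).*

*Proof:* Lemmas 4 and 5 show that (i) implies (ii). Lemma 7 shows that (ii) implies (iii).

Assume (iii). We prove by induction on $|H|$ that for every $H\subseteq L$ the relation $R_{V\setminus H}(D)$ is represented by a DAG $D_H$ which retains the ancestor relations of $D$ on $V\setminus H$. Start with $D_\emptyset=D$. Given $D_H$ and $h\in L\setminus H$, apply Lemma 8 to $D_H$ and $h$.

Suppose that its first alternative holds, for an instance over the set $T$. This instance fails in $R(D)$ too. Every ancestor of $T$ in $D$ is either in $H$ or an ancestor of $T$ in $D_H$, and in the second case it belongs to $Th$. So the hidden ancestors of the instance in $D$ lie in $Hh\subseteq L$, contrary to (iii). Hence the second alternative holds, and it provides $D_{Hh}$. □

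**Theorem 2** *For a DAG $D$ and a set $L\subseteq V$ the following are equivalent.*

*(i) $R_{V\setminus H}(D)$ is representable by a 1-AG for every $H\subseteq L$.*

*(ii) No open bridge of $D$ has its span inside $L$.*

*(iii) $R(D)$ satisfies every instance of (A2) whose hidden ancestors lie in $L$.*

*In particular, all the marginals of a DAG-representable relation are representable by 1-AGs if and only if the relation satisfies (A2).*

*Proof:* To show that (i) implies (iii), suppose that an instance of (A2) fails and that its set $H$ of hidden ancestors lies in $L$. Then $M(abcdZ)$ has an $H$-path from $a$ to $d$. In $R_{V\setminus H}(D)$ both $Zb$ and $Zc$ are separators of $a,d$, and by Lemma 1 no separator contains both. By Lemma 3 this contradicts (i).

That (iii) implies (ii) follows from Lemmas 4 and 5, since the hidden ancestors of the instance in Lemma 5(ii) are the vertices of $P$.

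Assume (ii). Let $H\subseteq L$, and let $Z_1,Z_2$ be separators of $u,v$ in $R_{V\setminus H}(D)$. The sets $An(uvZ_1)$ and $An(uvZ_2)$ are blocking for $(u,v,H)$, and $uv$ is an edge in neither moral graph. By Lemma 6 their union is blocking, so $M(uvZ_1Z_2)$ has no $H$-path from $u$ to $v$. By Lemma 1 some separator contains $Z_1Z_2$. Every pair thus has at most one maximal separator, and Lemma 3 gives (i). □

**Corollary 1** *In time $O(m^2(n+m))$, Algorithm B finds a smallest set $H\subseteq L$ such that $R_{V\setminus H}(D)$ is not DAG-representable, or reports correctly that there is none. Algorithm B′ does the same for representability by a 1-AG.*

*Proof:* By Definition 1, Algorithm B outputs a smallest span of a tight bridge inside $L$. Hiding that span destroys DAG-representability by Lemma 5(i). Conversely, every set whose hiding does so contains the span of a tight bridge, by Theorem 1 and Lemma 4.

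For Algorithm B′ use Theorem 2 in place of Theorem 1. Hiding the span of a tight open bridge excludes a 1-AG by Lemma 5(ii) and the first paragraph of the proof of Theorem 2.

There are at most $m^2$ pairs of arcs. Each is handled in time $O(n+m)$ if the moral graphs are stored as incidence graphs between vertices and families, and step 1.3 is a breadth-first search. □

## 4 Extensions and Final Comments

### 4.1 More than one range per edge

The example in [7, 2006, Section 4.2] shows that a single edge may need exponentially many ranges. One might hope that Corollary 1 extends at least to any fixed number of ranges. Unless P = NP it does not.

We use a theorem of Bienstock [1, 1991], in the form given by Lévêque et al. [5, 2009]: it is NP-complete to decide whether a graph has an induced cycle through two given nonadjacent vertices of degree 2.

**Theorem 3** *For every fixed $k\ge2$ it is coNP-complete to decide whether all the marginals of a given DAG are representable by $k$-AGs.*

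*Proof:* By Lemma 3, a negative answer is certified by a set $S$, a pair $u,v$ and $k+1$ maximal separators. Maximality can be checked by Lemma 1. So the problem is in coNP.

Let a graph with nonadjacent vertices $x,y$ of degree 2 be given, and let $x',x''$ be the neighbors of $x$. Delete $x$. Attach a pendant edge $sx'$, and a pendant path with $k-1$ edges from $x''$ to a new vertex $s'$. Call the result $F$.

Let $f_1,\dots,f_k$ be the new edges and let $f_0$ be one of the edges at $y$. We call these $k+1$ edges *special*. The given graph has an induced cycle through $x$ and $y$ if and only if $F$ has an induced path containing all the special edges.

Let $v_1,\dots,v_g$ be the vertices of $F$, and let $q$ be the number of its nonspecial edges. Construct $D$ as follows.

1. Take the directed path $v_1\to z_1\to v_2\to z_2\to\dots\to v_g\to z_g\to z_{g+1}\to\dots\to z_{g+q}$, and call its vertex set $U$.
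2. Make both ends of the $j$-th nonspecial edge parents of $z_{g+j}$.
3. For $i=0,\dots,k$ add a sink $b_i$ whose parents are the ends of $f_i$ and all the $z_j$.

The ancestral sets of $D$ are the initial segments of the directed path and the sets $UB$ with $B\subseteq\{b_0,\dots,b_k\}$. On the vertices of $F$, the graph $M(UB)$ consists of the nonspecial edges and those $f_i$ with $b_i\in B$.

Suppose that $F$ has the required induced path. Its ends are $s,s'$. Hide its interior and let $S$ be the set of remaining vertices. Then $S\setminus ss'$ is not a separator of $s,s'$, while each of the $k+1$ sets $S\setminus ss'b_i$ is one. By Lemma 3, $R_S(D)$ has no $k$-AG.

Conversely, suppose that $u,v$ have more than $k$ maximal separators $Z$ in $R_S(D)$, and put $H=V\setminus S$. By Lemma 1 the sets $An(uvZ)$ are pairwise incomparable, so each has the form $UB$.

Call $B$ *free* if it is a set of sinks in $S$, includes those of $u,v$ which are sinks, and $M(UB)$ has no $H$-path from $u$ to $v$. The maximal separators correspond to the maximal free sets. In particular, $M(Uuv)$ has no $H$-path from $u$ to $v$.

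*Case 1: some $z_j$ belongs to $Huv$.* Let $X_u$ and $X_v$ be the components of $u$ and $v$ in the subgraph of $M(Uuv)$ induced by its vertices in $Huv$. An $H$-path from $u$ to $v$ in $M(UB)$ requires a member of $B\setminus uv$ with a parent in $X_u$, and a member with a parent in $X_v$. These two requirements also suffice, since $z_j$ is a parent of every sink. Hence there are at most two maximal free sets, contrary to $k\ge2$.

*Case 2: no $z_j$ belongs to $Huv$.* Let $F'$ be the subgraph of $F$ induced by its vertices in $Huv$. If $u$ is a vertex of $F$, put $u'=u$. If $u=b_i$, let $u'$ be an end of $f_i$ in $F'$. Such an end exists, for otherwise no $H$-path would ever join $u$ to $v$ and there would be just one maximal free set. Define $v'$ likewise.

Now $M(UB)$ has an $H$-path from $u$ to $v$ if and only if $u',v'$ are connected in $F'$ without the edges $f_i$ for which $b_i\notin B$. They are connected in $F'$ itself, again because there is more than one maximal free set.

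Let $I$ be the set of those $b_i$ for which $f_i$ lies on every path from $u'$ to $v'$ in $F'$. Choose such a path, avoiding $f_0$ if possible. Since $f_1,\dots,f_k$ are cut edges of $F$, every special edge on this path corresponds to a member of $I$. So $u',v'$ are connected exactly when $I\subseteq B$, and there are at most $|I|$ maximal free sets.

It follows that $|I|=k+1$. A shortest path from $u'$ to $v'$ in $F'$ is then an induced path of $F$ containing all the special edges. □

### 4.2 Conditioning

For $J\subseteq V$, let $R^J(D)$ consist of the triplets $(X;Y|Z)$ over $V\setminus J$ such that $(X;Y|ZJ)\in R(D)$. Recall that a graph is *chordal* if it has no induced cycle of length at least 4.

We use two classical facts; see [8, 1988] and [11, 2011, Section 6.1]. The cutset relation of an undirected graph is DAG-representable only if the graph is chordal. A chordal graph has an acyclic orientation in which any two parents of a vertex are adjacent.

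**Theorem 4** *All the marginals of all the relations $R^J(D)$, $J\subseteq V$, are DAG-representable if and only if $D$ has no bridge and $M(v)$ is chordal for every vertex $v$. This can be decided in polynomial time.*

*Proof:* The absence of bridges is necessary by Theorem 1. A long induced cycle in $M(v)$ would avoid the sink $v$. The marginal of $R^{\{v\}}(D)$ over $An(v)\setminus v$ is the cutset relation of $M(v)-v$, so chordality is necessary too.

Assume both conditions. We claim that $M(A)$ is chordal for every ancestral set $A$. Otherwise take a minimal $A$ for which $M(A)$ has an induced cycle of length at least 4. Then $A$ has two sinks $b,c$, and neither is on the cycle. Put $U=A\setminus bc$.

By minimality the cycle has an edge outside $M(Uc)$, with ends in $pa(b)$, and another edge outside $M(Ub)$, with ends in $pa(c)$. A clique contains at most one edge of the cycle, so all its other edges are in $M(U)$. Deleting the two edges leaves two paths. One with the fewest vertices is the span of a bridge, a contradiction.

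Now fix $J$. Orient the chordal graph $M(J)-J$ acyclically so that any two parents of a vertex are adjacent. Give every $w\notin An(J)$ the parents $pa(w)\setminus J$. This defines a DAG $D'$ on $V\setminus J$.

A triplet $t$ with $v(t)=W$ belongs to $R^J(D)$ if and only if it is represented in $M(WJ)-J$. This is the moral graph of the ancestral set $An(WJ)\setminus J$ of $D'$. The vertices of this set which are neither in $W$ nor ancestors of $W$ in $D'$ all lie in $An(J)$. Delete them in reverse topological order of $D'$. At its turn each is a sink whose parents are joined by arcs, so its deletion does not affect $t$.

Hence $R^J(D)=R(D')$. By Theorem 1, $R(D)$ satisfies (A1), and $R^J(D)$ inherits the axiom. Theorem 1, applied to $D'$, shows that all marginals of $R^J(D)$ are DAG-representable. The decision procedure consists of Algorithm B and $n$ chordality tests. □

### 4.3 Relations that are not given by a DAG

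Axiom (A1) characterizes our class only among DAG-representable relations. The marginalized relation of [7, 2006, Remark 3], consisting of $(a;b|\emptyset)$, $(b;d|c)$ and their symmetric images, satisfies (A1) vacuously and has no DAG. By Theorem 1, every DAG having this relation as a marginal must violate (A1) in an instance that involves a further variable.

If a relation is given as a marginal $R_S(D)$, one can first apply a test for a single marginal, such as that of [11, 2011], which produces a DAG when one exists. Algorithm B, applied to that DAG, then decides whether all further marginals are DAG-representable. The corresponding algorithmic question for 1-AGs, when $R_S(D)$ itself has no DAG, is not treated here.
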